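# An Expressiveness Result for Plans With Loops in Noisy Halls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small finite-state controller can traverse a hall of any length. Treszkai and Belle observed that one extra transition keeps such a controller correct when its moves sometimes fail. We ask what this noise does to the set of tasks that controllers can solve. Our halls have a fixed number of landmarks, and the unknown distances between them determine at which end the agent must stop. Each move fails with a fixed probability in (0,1), and failures are not reported. Running time is unrestricted.

We prove that a task can be solved in all halls, with a prescribed goal likelihood strictly between 1/2 and 1, exactly when it is a Boolean combination of integer linear inequalities in the distances. One deterministic controller then works for every failure probability in (0,1). If failures are reported, the solvable tasks are exactly the semilinear ones. The proof also shows that every bounded language recognized with bounded error by a two-way probabilistic finite automaton is semilinear. This is the converse of a theorem of Ravikumar from 1992.

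*Keywords:* Generalized planning; Plans with loops; Stochastic domains; Two-way probabilistic automata; O-minimality

## 1. Introduction

The appeal of a plan with loops is that one finite object solves infinitely many problem instances. In the Hall-A domain [4], for example, a two-state controller walks to the far end of a hall and back, whatever the length of the hall. Treszkai and Belle [20] synthesize such finite-state controllers (FSCs) in finite stochastic environments, subject to lower bounds on the likelihood of termination (**LTER**) and of termination in a goal state (**LGT**). They close with a variant of Hall-A in which half of all moves leave the agent where it was. One additional transition repairs the controller.

That example suggests that this noise changes little. But consider a hall with a landmark in its interior:

$$L_0\ \underbrace{-\ -\ -\ -\ -}_{n_1}\ L_1\ \underbrace{-\ -\ -}_{n_2}\ L_2$$

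Between landmarks the agent cannot tell whether it has moved, so it can no longer count cells. On the other hand, the failures give a deterministic controller access to chance. Three questions arise:

- **Q1.** Does the noise make some tasks impossible, however many controller states we add?
- **Q2.** Does it make some impossible tasks possible?
- **Q3.** Exactly which tasks are solvable, and how does this depend on the noise level and on the required **LGT** and **LTER**?

In this paper we answer all three, for tasks in which the segment lengths $n_1,\dots,n_k$ determine the end at which the agent must stop. For any required **LGT** strictly between 1/2 and 1, and with no bound on time, the answer is as follows.

| Moves | Solvable tasks are the Boolean combinations of |
|---|---|
| reliable (deterministic FSC; classical) | congruences and conditions $n_i=c$ |
| fail silently (Theorem 2) | integer linear inequalities |
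| fail, and failures are reported (Theorem 4) | congruences and integer linear inequalities |

Thus an agent whose moves fail silently cannot tell whether $n_1$ is even. Yet it can tell whether $n_1=2n_2$ holds exactly, which its noise-free counterpart cannot.

Most of the work lies in showing that nothing else is solvable. That argument also applies to arbitrary two-way probabilistic automata (Theorem 3), and it extends Kaņeps's theorem on one-letter languages [11] to any number of length parameters.

## 2. Problem formalisation

We use the framework of [20], specialised to a family of environments. Let $\mathbb N=\{0,1,\dots\}$ and $\mathbb N_+=\{1,2,\dots\}$, and fix $k\ge1$.

**Definition 1.** For $n\in\mathbb N_+^k$, the environment $\mathrm{Hall}(n)$ is a row of cells with *landmarks* $L_0,\dots,L_k$, the first and last at its ends. The $i$-th *segment* consists of $n_i$ blank cells between $L_{i-1}$ and $L_i$. The agent starts on $L_0$. It observes the name of the landmark it stands on, or "–" on a blank.

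The actions are $\leftarrow$, $\rightarrow$ and `stop`. Each move independently *slips* with probability $p$ and then has no effect. Otherwise it takes the agent one cell in the stated direction, if that cell exists. Slips are *reported* if the agent also observes whether its last move slipped, and *silent* otherwise.

**Definition 2.** A *deterministic controller* has a finite set $Q$ of states, an initial state, and a map from (state, observation) pairs to (action, next state) pairs. A *randomized controller* draws the latter pair from a distribution with arbitrary real probabilities. Deterministic controllers are a special case.

The maps in [20] may be partial, but completing them cannot lower **LGT** or **LTER**.

**Definition 3.** A *task* is a set $S\subseteq\mathbb N_+^k$. The goal in $\mathrm{Hall}(n)$ is $L_k$ if $n\in S$, and $L_0$ otherwise. **LTER** is the probability that the controller executes `stop`, and **LGT** is the probability that it does so on the goal. A controller *solves $S$ at level $\theta$* if $\mathbf{LGT}\ge\theta$ in $\mathrm{Hall}(n)$ for every $n$.

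**Definition 4.** A subset of $\mathbb Z^k$ is *polyhedral* if it is a finite Boolean combination of sets $\{n: a\cdot n+b\ge0\}$ with $a\in\mathbb Z^k$ and $b\in\mathbb Z$. It is *semilinear* if congruences $n_i\equiv r\pmod D$ may be used as well.

For subsets of $\mathbb N^k$ this agrees with the usual notion of semilinearity, by [8] and quantifier elimination for Presburger arithmetic.

**Problem 1.** Given $p$ and $\theta$, determine the tasks that some controller solves at level $\theta$ when slips are silent.

**Problem 2.** Do the same when slips are reported.

Slips are silent until Section 5.6.

## 3. Classical controllers

When $p=0$, a deterministic controller is a two-way deterministic finite automaton reading the hall. Such automata recognize exactly the regular languages [18]. A finite automaton retains the length of a block of equal symbols only up to a threshold and modulo a period. So the solvable tasks are the Boolean combinations of conditions $n_i=c$ and $n_i\equiv r\pmod D$. In particular, "$n_1$ is even" is solvable and "$n_1=n_2$" is not.

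## 4. Problems with counting in a noisy environment

From now on $0<p<1$, and we put $s=1-p$.

The agent can still reach any landmark almost surely, by repeating one move. On a landmark it can also see a slip. It tries to enter an adjacent segment and checks whether the observation changes. If it does, the agent repeats the opposite move until it is back. We call this the *slip coin*. Tossing it in pairs until the two outcomes differ gives a fair coin for every $p$ [14].

This settles the extreme levels.

**Theorem 1.** *Let $0<p<1$, with silent slips. Every task is solved at level $1/2$ by a deterministic controller. Only $\emptyset$ and $\mathbb N_+^k$ can be solved at level $1$, even by randomized controllers.*

*Proof.* For the first claim, choose an end by a fair coin.

For the second, take a history of positive likelihood that stops on the goal of $\mathrm{Hall}(n)$. We can replay it in $\mathrm{Hall}(1,\dots,1)$ with the same observations and controller states: during each stay in a segment, let every move slip except the last. The replay has positive likelihood, so it must stop on the goal there as well. Hence all halls have the same goal. ∎

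The intermediate levels are harder. A loop that drifts backwards crosses a segment with exponentially small probability, at a rate that depends on the loop. A loop without drift crosses with polynomially small probability. A controller can weigh such rare events against each other, so its behaviour depends on real linear combinations of the $n_i$ and the $\log n_i$. We must show that only integer linear combinations survive the demand to be right in *every* hall.

## 5. Characterising the solvable tasks

### 5.1. Measuring a segment with a loop

An *experiment* is a finite-state routine that ends almost surely and reports success or failure, independently of earlier runs.

Consider a walker on $\mathbb Z$ that repeats the *period* $(\leftarrow,\leftarrow,\rightarrow)$, with each move slipping with probability $p$. Let $f(h)$ be the probability that, starting at level $1$, it reaches $h$ before $0$.

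**Lemma 1.** *We have $0<f(h)<1$ for $h\ge2$. There is $\rho\in(0,1/2]$, depending on $p$, such that for all integers $M\ge3$ and $u\ge0$,*

$$(1-2^{2-M})\,\rho^u\ \le\ \frac{f(M+u)}{f(M)}\ \le\ \rho^u .$$

*Proof.* A new maximum can be reached only by the last move of a period. Hence $f(h)=g_1\cdots g_{h-1}$, where $g_m$ is the probability of reaching $m+1$ before $0$ when a period starts at $m$.

Let $\rho$ be the probability that the unstopped walker ever rises one level above its start. It then rises $j$ levels with probability $\rho^j$, and $0<p^2s\le g_m\le\rho$.

The displacement $Z$ over one period satisfies

$$\mathbb E\,2^Z=(1-s/2)^2(1+s)=1-s^2(3-s)/4\le1 .$$

So $2^{\text{level}}$, sampled at the ends of periods, is a nonnegative supermartingale. This gives $\rho\le1/2$.

If the walker hits $0$ before $m+1$, it finishes that period at level at most $1$ and still has at least $m$ levels to climb. Therefore $\rho-g_m\le\rho^m$, and

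$$\rho(1-2^{1-m})\le g_m\le\rho .$$

Multiply over $M\le m<M+u$, and use $\sum_{m\ge M}2^{1-m}=2^{2-M}$. ∎

Rare events can be compared by Freivalds's race [7].

**Lemma 2.** *Suppose two experiments have success probabilities $\alpha,\beta\in(0,1)$ with $\alpha/\beta\notin(2/3,3/2)$. For each $t\ge1$, a finite-state routine, which need not know $\alpha$ and $\beta$, ends almost surely and names the larger with error probability at most $(2/3)^t$.*

*Proof.* In a round, run each experiment $t$ times. If exactly one of them succeeded every time, name it. Otherwise start a new round. Every round is decisive with the same positive probability. If $\alpha<\beta$, the odds of error are

$$\frac{\alpha^t(1-\beta^t)}{\beta^t(1-\alpha^t)}\le(2/3)^t .$$

The other case is symmetric. ∎

**Lemma 3.** *For every polyhedral task $S$ and every $\theta<1$, a single deterministic controller solves $S$ at level $\theta$, with $\mathbf{LTER}=1$, for all $p\in(0,1)$.*

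*Proof.* Fix $M\ge3$. We first build an experiment with success probability $f(M+u)$ for each of the expressions $u=0,1,n_1,\dots,n_k$. For $u=0$ and $u=1$, the controller simulates the walker in memory, using the slip coin.

For $u=n_i$, identify $L_{i-1}$ with level $0$ and $L_i$ with level $n_i+1$. The agent goes to $L_{i-1}$, repeats $\rightarrow$ until it sees a blank, and then executes the walker's moves physically. On reaching $L_i$ it continues the walk in memory, storing the height above $L_i$ and deciding slips by the slip coin. If the simulated level drops to $n_i$, the agent repeats $\leftarrow$ until it sees a blank and resumes the physical walk. The experiment ends at level $0$ or $n_i+M$, which happens almost surely.

Now consider an inequality $a\cdot n+b\ge0$. It holds exactly when the odd integer $E=2(a\cdot n+b)+1$ is positive. Padding with zeros, write

$$E=(u_1+\dots+u_r)-(v_1+\dots+v_r),$$

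where each term is one of $0,1,n_1,\dots,n_k$. Choose $M$ with $(1-2^{2-M})^r\ge3/4$. Running experiments in sequence gives the success probabilities $\alpha=\prod_jf(M+u_j)$ and $\beta=\prod_jf(M+v_j)$. By Lemma 1,

$$\tfrac34\rho^E\le\alpha/\beta\le\tfrac43\rho^E .$$

So $\alpha/\beta\le2/3$ if $E>0$, and $\alpha/\beta\ge3/2$ if $E<0$. Lemma 2 decides the inequality with arbitrarily small error.

Decide all the inequalities defining $S$, with total error at most $1-\theta$. Then walk to the indicated end and stop. No choice in this construction depends on $p$. ∎

### 5.2. Writing likelihoods as ratios

We turn to the limits of controllers. The plan is to express likelihoods through sums of positive terms, so that asymptotic estimates cannot be spoiled by cancellation.

Consider a finite Markov chain with absorbing states acc and rej. Call its other states *inner*, and fix an inner start state. An inner state is *live* if acc is reachable from it. A *selection* $\sigma$ picks one transition of positive probability out of every inner state. Its *weight* is the product of these probabilities. It is *proper* if no cycle of $\sigma$, including a self-loop, contains a live state.

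**Lemma 4.** *Let $P$ be the total weight of the proper selections that lead from the start to acc, and $R$ that of the other proper selections. Then $P+R>0$, and the chain reaches acc with probability $P/(P+R)$.*

*Proof.* We use the harmonic tree formula [16, Eq. (1.9) and Lemma 2.1]. Let $W$ be a set of states that is reachable from every state. Weight each spanning forest directed towards the root set $W$ by the product of its transition probabilities. The formula says that the total weight is positive, and that the probability of first entering $W$ at $w$ is the fraction of this weight carried by forests in which the start has root $w$.

Take for $W$ all states other than the live ones. The restrictions of proper selections to the live states are exactly the forests of positive weight. The choices at the remaining inner states never lead to a live state or to acc, and their weights sum to $1$. ∎

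**Definition 5.** A *monomial* is a function $c\prod_i n_i^{d_i}\lambda_i^{n_i}$ with $c,\lambda_i>0$ and $d_i\in\mathbb Z$. A nonnegative function $P$ on $\mathbb N^k$ or $\mathbb N_+^k$ is *tame* if

$$P=(1+o(1))\,\tilde P\qquad\text{as }\min_i n_i\to\infty,$$

where $\tilde P$ is a finite, possibly empty, sum of monomials.

A function $g$ is a *tame ratio* if $g=P/(P+R)$ for large $\min_i n_i$, with $P$ and $R$ tame, and if such a representation also exists whenever some, but not all, of the variables are fixed to constants.

Sums and products of tame functions are tame. A tame function is either always zero or always positive once $\min_i n_i$ is large. A sequence is tame exactly when it is eventually zero or asymptotic to one monomial. In particular, a nondecreasing sequence of probabilities is tame.

**Lemma 5.** *For a nonnegative square matrix $A$, there is $D_0\ge1$ such that, for every positive multiple $D$ of $D_0$, each entry of $A^{Dm}$ is a tame function of $m$.*

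*Proof.* This is standard Perron–Frobenius theory. Let $D_0$ be a common multiple of the periods of the nonzero irreducible blocks of $A$. Each irreducible diagonal block of $B=A^D$ is then primitive or zero.

Fix $i,j$ and delete the indices that lie on no path from $i$ to $j$ in $B$. If what remains is empty or nilpotent, $(B^m)_{ij}$ is eventually zero. Otherwise its spectral radius $\lambda>0$ is its only eigenvalue of modulus $\lambda$. So

$$(B^m)_{ij}=\pi(m)\lambda^m+o(\lambda^m)$$

for a polynomial $\pi$. Paths through a primitive block of spectral radius $\lambda$ give $(B^m)_{ij}\ge c\lambda^m$ for large $m$, with $c>0$. Hence $\pi$ is nonzero, with positive leading coefficient. ∎

A *two-way probabilistic finite automaton* (2PFA) has finitely many states and a head confined to its input $w$ and two end markers. Depending on its state and the scanned symbol, it draws an *instruction*: accept, reject, or change state and move by $-1$, $0$ or $1$. We allow arbitrary real probabilities and do not require halting. Let $\mathrm{acc}(w)$ be the probability of acceptance.

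**Lemma 6.** *Fix a 2PFA and words $u_i,v_i$, and let $w(n)=u_0v_1^{n_1}u_1\cdots v_k^{n_k}u_k$. There is $D\ge1$ such that, for each $r\in\{0,\dots,D-1\}^k$, the function $m\mapsto\mathrm{acc}(w(Dm+r))$ is a tame ratio.*

*Proof.* Apply Lemma 4 to the chain of (state, head position) pairs on input $w$. A selection annotates each tape symbol $a$ with a map $\tau$ from states to instructions of positive probability. Its weight is the product over the tape of the numbers

$$\mathrm{wt}(a,\tau)=\prod_q\Pr[\tau(q)\mid q,a].$$

A set of configurations is a tuple of sets of positions, one for each state. So reachability, both in the chain and under the selection, is expressible in monadic second-order logic on annotated words. The same then holds for being live, being proper, and leading from the start to acc. Languages definable in this logic are regular [5]. Hence a deterministic one-way automaton recognizes the selections counted by $P$.

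Let $\mu_a(z,z')$ be the sum of $\mathrm{wt}(a,\tau)$ over those $\tau$ for which $(a,\tau)$ takes this automaton from $z$ to $z'$. Then $P$ is the product of the nonnegative matrices $\mu_a$ along the tape, between two fixed $0/1$ vectors. The same construction applies to $R$.

Choose $D$ as in Lemma 5 for the matrices of $v_1,\dots,v_k$ in both representations. Expanding the products writes $P$ and $R$ at $w(Dm+r)$ as finite sums of products of nonnegative constants and tame functions of single variables $m_i$. This form persists when some variables are fixed. ∎

### 5.3. From a likelihood gap to a polyhedral set

Here *definable* means first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. This structure is o-minimal by Wilkie's theorem [22]. We use two standard consequences [21, Chapters 3, 6 and 7]:

- **O1.** A definable family of nonempty sets $Y_t$, $t>0$, admits a definable choice $\xi(t)\in Y_t$.
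- **O2.** A definable real function of $t$ is continuously differentiable, monotone, and of constant sign (possibly zero) for all large $t$.

Derivatives of definable functions and boundaries of definable sets are definable.

**Lemma 7.** *Let $Y\subseteq\mathbb R^k$ be definable, with every point at distance at least $\varepsilon>0$ from $\mathbb Z^k$. Then there are a finite set $\Lambda\subseteq\mathbb Z^k\setminus\{0\}$ and an integer $c$ such that every $y\in Y$ satisfies $|\ell\cdot y|\le c$ for some $\ell\in\Lambda$.*

*Proof.* Take a continuous $\mathbb Z^k$-periodic function that has mean $2$ and equals $-1$ at distance at least $\varepsilon$ from $\mathbb Z^k$. Approximate it uniformly to within $1$ by a real trigonometric polynomial

$$\varphi(x)=\varphi_0+\sum_{\ell\in\Lambda}\varphi_\ell\, e^{2\pi \mathrm i\,\ell\cdot x},$$

with $\Lambda\subseteq\mathbb Z^k\setminus\{0\}$ finite and nonempty. Then $\varphi_0\ge1$, and $\varphi\le0$ on $Y$.

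Suppose no $c$ works for this $\Lambda$. By O1 there is a definable curve $\xi(t)\in Y$ such that $u_\ell(t)=\ell\cdot\xi(t)$ satisfies $|u_\ell(t)|>t$ for all $\ell\in\Lambda$. By O2, each $u_\ell'$ is eventually continuous and nonzero, and the functions $|u'_\ell|$ are eventually in a fixed order. Let $\omega=|u'_{\ell_0}|$ be the smallest of them. By O2 again, there is $t_0$ beyond which each $h_\ell=\omega/u_\ell'$ is continuously differentiable and monotone, with $|h_\ell|\le1$.

Integration by parts gives, for all $t_1>t_0$,

$$\left|\int_{t_0}^{t_1}e^{2\pi \mathrm i u_\ell}\,\omega\,dt\right|
=\frac1{2\pi}\left|\Big[h_\ell e^{2\pi \mathrm i u_\ell}\Big]_{t_0}^{t_1}-\int_{t_0}^{t_1}h_\ell'\,e^{2\pi \mathrm i u_\ell}\,dt\right|\le\frac2\pi .$$

On the other hand, $\int_{t_0}^{t_1}\omega\,dt=|u_{\ell_0}(t_1)-u_{\ell_0}(t_0)|$ tends to infinity with $t_1$. Hence $\int_{t_0}^{t_1}\varphi(\xi(t))\,\omega\,dt\to+\infty$. This contradicts $\varphi\le0$ on $Y$. ∎

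**Lemma 8.** *Let $X\subseteq\mathbb R^k$ be definable, with every boundary point at distance at least $\varepsilon>0$ from $\mathbb Z^k$. Then $X\cap\mathbb Z^k$ is polyhedral.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Apply Lemma 7 to $\partial X$. We may assume that each $\ell\in\Lambda$ has coprime entries.

For each choice of signs, the set $\{x:\pm\ell\cdot x>c\text{ for all }\ell\in\Lambda\}$ is convex and misses $\partial X$. It therefore lies inside $X$ or outside $X$, and its lattice points form a polyhedral set.

The remaining lattice points lie on the finitely many hyperplanes $\ell\cdot x=j$ with $j\in\mathbb Z$ and $|j|\le c$. An affine automorphism of $\mathbb Z^k$ takes such a hyperplane to $\mathbb R^{k-1}\times\{0\}$, and it preserves polyhedral sets. The relative boundary of the section of $X$ by the hyperplane lies in $\partial X$, so it too stays a positive distance from the lattice. By induction, the lattice points of each section form a polyhedral set. ∎

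**Lemma 9.** *If a tame ratio $g$ takes no value in $(a,b)$, where $0<a<b<1$, then $\{n:g(n)\ge b\}$ is polyhedral.*

*Proof.* We use induction on $k$. For any $T$, the points with $\min_i n_i<T$ lie on finitely many hyperplanes $n_i=\text{const}$. These are single points if $k=1$, and the induction hypothesis covers them otherwise. So it suffices to treat $\min_i n_i\ge T$ for one large $T$.

Write $g=P/(P+R)$. If $\tilde P$ or $\tilde R$ is the empty sum, $g$ is constant on this region. Otherwise define $\kappa$ and $\eta>0$ by $\log\frac a{1-a}=\kappa-2\eta$ and $\log\frac b{1-b}=\kappa+2\eta$, and put

$$F(x)=\log\tilde P(x)-\log\tilde R(x)-\kappa,\qquad x\in[1,\infty)^k .$$

The function $F$ is definable. It is also Lipschitz, say with constant $L>0$. Indeed, $\partial_i\log\tilde P$ is a convex combination of finitely many bounded terms $d_i/x_i+\log\lambda_i$, and likewise for $\tilde R$.

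Choose an integer $T\ge2$ such that $F(n)$ is within $\eta$ of $\log\frac{g(n)}{1-g(n)}-\kappa$ whenever $\min_i n_i\ge T$. At these lattice points $|F(n)|\ge\eta$, and $F(n)>0$ exactly when $g(n)\ge b$. Let

$$X=\{x:\ \min_i x_i>T-\tfrac12,\ F(x)>0\}.$$

A boundary point $x$ of $X$ either has a coordinate equal to $T-\frac12$ or satisfies $F(x)=0$. In the first case it is at distance at least $\frac12$ from the lattice. In the second, any lattice point $n$ closer than $\frac12$ has $\min_i n_i\ge T$, and so $\eta\le|F(n)-F(x)|\le L\|n-x\|$. Lemma 8 therefore applies to $X$. ∎

### 5.4. Silent slips erase periodicity

Lemma 6 leaves a dependence on residues modulo $D$. We now show that silent slips remove it.

Fix a randomized controller. Place it in some state on cell $1$ of a half-line, where cell $0$ is a landmark and all other cells are blank. Let $x_h(j)$ be the probability that it reaches cell $h$ before cell $0$ and is in state $j$ on first arrival.

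**Lemma 10.** *Each sequence $h\mapsto x_h(j)$ is tame.*

*Proof.* The number $x_h(j)$ is the acceptance probability of a fixed 2PFA on $h-1$ blanks. So Lemma 6 gives a modulus $D$, common to all $j$, such that on each residue class $x_h(j)$ is eventually zero or asymptotic to a monomial in $h$. We must show that the residue does not matter.

Let $G_h(i,j)$ be the probability that the agent, on cell $h$ in state $i$, reaches $h+1$ before $0$ and first arrives there in state $j$. As row vectors, $x_{h+1}=x_hG_h$. By translation invariance, the entries of $G_h$ are nondecreasing in $h$, so they are tame.

Write $i\Rightarrow j$ if the controller, observing only blanks, can pass from $i$ to $j$ by a nonempty sequence of moves ending in $\rightarrow$. This relation is transitive. Moreover, for every $h\ge1$,

$$G_h(i,j)>0\quad\text{if and only if}\quad i\Rightarrow j ,$$

because all moves but the last may slip.

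Partition $Q$ into the strongly connected components of $\Rightarrow$, and argue by induction in topological order. For a component $K$, let $z_h$ be the restriction of $x_h$ to $K$, and let $H_h$ be the $K\times K$ block of $G_h$. Then

$$z_{h+1}=z_hH_h+y_h, \tag{1}$$

where $y_h$ comes from earlier components and so has tame entries. If $H_1=0$, then every $H_h$ is zero and we are done. We are also done if every $z_h$ is zero.

In the remaining case, transitivity makes all entries of $H_1$ positive. So for some $\zeta>0$,

$$z_{h+1}(j)\ge\zeta\, z_h(i)\qquad\text{for all }i,j\in K\text{ and all }h.$$

All entries of $z_h$ are therefore eventually positive. Following this inequality around the residues modulo $D$ shows that all entries, on all residue classes, have the same order of growth $h^d\lambda^h$. Thus $z_h/(h^d\lambda^h)$ tends to a positive vector $c_r$ along $h\equiv r\pmod D$.

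Since $y_h$ is tame and $y_h\le z_{h+1}$, the vector $y_h/(h^d\lambda^h)$ has a finite limit $y\ge0$ along all $h$. With $H=\lim H_h$, equation (1) gives

$$\lambda c_{r+1}=c_rH+y\qquad(r\in\mathbb Z/D\mathbb Z). \tag{2}$$

Sum (2) over $r$ and multiply by a positive right Perron eigenvector of $H$. This shows that the spectral radius of $H$ is at most $\lambda$. As $H$ has positive entries, $(H/\lambda)^t$ converges as $t\to\infty$.

By (2), the differences $e_r=c_{r+1}-c_r$ satisfy $e_{r+t}=e_r(H/\lambda)^t$. They form a periodic convergent sequence, which must be constant. Their sum over a period is zero, so they vanish. Hence $c_r$ does not depend on $r$. ∎

**Lemma 11.** *For any randomized controller, the probability $g(n)$ of stopping on $L_k$ in $\mathrm{Hall}(n)$ is a tame ratio.*

*Proof.* Observe the system only when the agent is on a landmark. This gives a Markov chain whose inner states are the (landmark, controller state) pairs, a set independent of $n$. The chain goes to acc when the agent stops on $L_k$. It goes to rej when the agent stops elsewhere or never sees a landmark again.

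Once the agent has entered segment $i$ in a given state, there are three kinds of outcome.

- It returns to the same landmark, in a given state. This probability is nondecreasing in $n_i$.
- It never reaches a landmark again. This probability is also nondecreasing in $n_i$.
- It arrives at the opposite landmark, in a given state. This probability is tame by Lemma 10 or its mirror image.

So all transition probabilities of the chain are tame. In particular, its graph of positive transitions is the same for all $n$ with $\min_i n_i$ large. The quantities $P$ and $R$ of Lemma 4 are then fixed sums of products of transition probabilities, and so they are tame. If some $n_i$ are fixed, their segments contribute constants and the same argument applies. ∎

### 5.5. The characterisation

We can now solve Problem 1 at the levels that Theorem 1 left open.

**Theorem 2.** *Let $0<p<1$ and $1/2<\theta<1$, with silent slips. For a task $S\subseteq\mathbb N_+^k$, the following are equivalent.*

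1. *$S$ is polyhedral.*
2. *A single deterministic controller solves $S$ at level $\theta$, with $\mathbf{LTER}=1$, for every slip probability in $(0,1)$.*
3. *Some randomized controller solves $S$ at level $\theta$ for the slip probability $p$.*

*Proof.* Lemma 3 shows that 1 implies 2, and 2 plainly implies 3. Assume 3, and let $g$ be as in Lemma 11. Then $g\ge\theta$ on $S$ and $g\le1-\theta$ off $S$. By Lemmas 11 and 9, $S$ is polyhedral. ∎

A polyhedral subset of $\mathbb N_+$ is finite or cofinite. So "$n_1$ is even" becomes unsolvable, which answers **Q1**. The task "$n_1=n_2$" becomes solvable, which answers **Q2**.

As for **Q3**, there are three regimes: all tasks for $\theta\le1/2$, the polyhedral tasks for $1/2<\theta<1$, and the two constant tasks for $\theta=1$. Knowing $p$, tossing private coins, and being allowed not to terminate add nothing.

### 5.6. Other kinds of noise

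Sections 5.2 and 5.3 made no use of the slip model, and they yield a general bound.

**Theorem 3.** *Fix a 2PFA, with arbitrary real probabilities and no assumption on running time or halting. Fix words $u_i,v_i$ and let $w(n)=u_0v_1^{n_1}u_1\cdots v_k^{n_k}u_k$. Suppose that $0<a<b<1$ and that $\mathrm{acc}(w(n))\notin(a,b)$ for all $n\in\mathbb N^k$. Then $\{n:\mathrm{acc}(w(n))\ge b\}$ is semilinear.*

*Proof.* Take $D$ from Lemma 6. By Lemma 9, for each residue vector $r$ the set $\{m:\mathrm{acc}(w(Dm+r))\ge b\}$ is polyhedral. Substitute $m=(n-r)/D$, clear denominators, and add the congruences $n_i\equiv r_i\pmod D$. Then take the union over $r$. ∎

A language is *bounded* if it lies in $v_1^*\cdots v_k^*$ for some words $v_i$, and it is then *semilinear* if its set of exponent vectors is. Ravikumar [17] proved that 2PFAs recognize all bounded semilinear languages with bounded error. Theorem 3 is the converse. In particular, for distinct letters $a_i$, *a language contained in $a_1^*\cdots a_k^*$ is recognized by a bounded-error 2PFA if and only if it is semilinear.* For example, neither $\{a^nb^{n^2}\}$ nor $\{a^nb^{2^n}\}$ is so recognized.

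Theorem 3 also solves Problem 2.

**Theorem 4.** *Let $0<p<1$ and $1/2<\theta<1$, with reported slips. A task is solved at level $\theta$ by some randomized controller if and only if it is semilinear. In that case a deterministic controller, independent of $p$ and with $\mathbf{LTER}=1$, suffices.*

*Proof.* A 2PFA reading the row of cells can simulate both the controller and the slips, accepting when the agent stops on $L_k$. Theorem 3 gives necessity.

Conversely, the agent learns every $n_i$ modulo any fixed $D$ by counting successful moves on one walk from $L_0$ to $L_k$. It decides inequalities as in Lemma 3, ignoring the reports. ∎

### 5.7. Beyond one dimension

The restriction to halls is essential. Let $\mathrm{Box}(n)$, for $n\in\mathbb N_+^3$, have the cells $\prod_i\{0,\dots,n_i\}$ and six axis-parallel moves that slip silently. For each axis $i$, the agent observes whether its coordinate is $0$, $n_i$, or neither. It starts at the origin. The goal is the opposite corner if $n\in S$, and the origin otherwise.

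**Theorem 5.** *For every $\theta<1$, a single deterministic controller solves the non-semilinear task $n_1n_2\ge n_3$ in three-dimensional boxes at level $\theta$, with $\mathbf{LTER}=1$, for all $p\in(0,1)$.*

*Proof.* Each experiment will begin and end at coordinate $0$ on the axes it uses. Any one axis supplies a slip coin and a fair coin.

Suppose an experiment with success probability $x$ does not use axis $i$. Modify it as follows. After a failure, toss a slip coin on an axis other than $i$, and try again if the coin slips. The new success probability is $x'=x/(s+px)$.

Now walk along axis $i$ to the far wall, running the modified experiment before each attempted move, and then return. Report success if all the runs succeeded. Each cell contributes the factor

$$\sum_{t\ge1}p^{t-1}s\,(x')^t=\frac{sx'}{1-px'}=x,$$

so the success probability is exactly $x^{n_i}$.

With coins on axis 3, two applications give $2^{-n_1n_2}$. With coins on axis 1, one application gives $2^{-n_3}$. Running experiments in sequence, we obtain $\alpha=2^{-2n_1n_2-1}$ and $\beta=2^{-2n_3}$. These differ by a factor of at least $2$, and $\alpha<\beta$ exactly when $n_1n_2\ge n_3$. Apply Lemma 2 and walk to the indicated corner. ∎

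## 6. Related Work

Our results connect generalized planning with probabilistic automata, and we take the two in turn.

The Hall-A domain comes from Bonet, Palacios and Geffner [4]. Hu and Levesque [10] showed that plans for a class of deterministic one-dimensional problems can be verified by finite means. Belle and Levesque [2] studied correctness criteria for unbounded stochastic domains, and [20] gives a synthesis algorithm for such criteria in finite environments. These works concern defining, checking and finding correct plans. Our question is for which tasks a correct plan exists. Martinsson and Uitto [13] study unreliable moves in a different problem, the search of an infinite grid.

The closest results are on 2PFAs with bounded error:

- Freivalds [7] showed that they recognize $\{a^nb^n\}$. Lemma 2 is his idea. His automaton moves reliably and tosses a coin on each cell. Our agent can do neither, and Lemma 1 supplies a substitute that is uniform in $p$.
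- Kaņeps [11] proved that their one-letter languages are regular. This is essentially the case $k=1$ of Theorem 3.
- Ravikumar [17] proved that they recognize all bounded semilinear languages. We have not found the converse for $k\ge2$ in the literature.
- Greenberg and Weiss [9] proved that $\{a^nb^n\}$ requires exponential expected time.
- Dwork and Stockmeyer [6] excluded palindromes with no time bound. Their counting argument exploits a very large number of distinguishable prefixes of a given length, whereas a bounded language has only polynomially many.

On the matter of technique, the Markov chain tree theorem [12] already underlies the comparison of chains in this line of work. Anselmo and Bertoni [1] wrote the acceptance probability of a 2PFA as a quotient of rational series. The proof of Lemma 6 gives such a quotient with nonnegative matrices, which is what the asymptotic estimates need.

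Lemma 7 belongs to the study of o-minimal sets modulo a lattice, pursued by Ullmo and Yafaev [19] and by Peterzil and Starchenko [15], who describe the closure of the image in the torus. It is also related to Boshernitzan's equidistribution theorem for Hardy fields [3]. We gave a direct proof of the form we need, using van der Corput's first-derivative estimate.

## 7. Conclusions and Discussion

We characterised the tasks that finite-state controllers solve in noisy halls with a fixed number of landmarks, for every required goal likelihood under silent slips and for likelihoods strictly between 1/2 and 1 under reported slips. In that range, silent slips take away congruences and supply linear inequalities. Reporting the slips restores the congruences. By Theorem 3, no noise model that a 2PFA can simulate goes further.

These are statements about existence. The controllers of Lemma 3 wait for exponentially rare events, and by [9] exponential expected time is unavoidable already for $n_1=n_2$. The upper bounds also use correctness in every hall, so they do not cover problems in which the lengths are promised to lie in a special set.

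Two questions remain open. (a) Theorem 5 uses three dimensions. Can an agent with silent slips solve a non-semilinear task in a rectangle? (b) Lemma 3 uses the same slip probability in every segment. Which lengths can a deterministic controller compare when the segments have different slip probabilities?
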